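# Learning Segment Boundaries from Price Responses: Minimax Regret of Joint Clustering and Feature-Based Pricing

Claude

*Autonomous unpublished manuscript*

We study a seller that sets individual prices for $N$ customers over $T$ periods, using features that vary over time, over customers, or over both. Unknown smooth boundaries divide each type of feature into segments, and each combination of segments has its own linear consumption model. The feature distribution need not reveal the boundaries, and adjacent segments may be arbitrarily similar. We show that the minimax average regret is, up to logarithmic factors,

$$\frac{1}{\sqrt{NT}}+\frac{1}{T^{\nu_1}}+\frac{1}{N^{\nu_2}\sqrt T}+\frac{1}{(NT)^{\nu_3}},\qquad \nu_b=\frac{\alpha_b}{\alpha_b+m_b},$$

where $m_b$ and $\alpha_b$ are the dimension and smoothness of the boundaries for feature type $b$. A single policy attains this rate without knowing the three smoothness levels. It fits the smoothest segmentation that the data have not refuted and concentrates price experiments near the fitted boundaries. Policies that confine experiments to an initial phase pay polynomially more for each type of boundary.

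*Key words*: feature-based dynamic pricing, customer segmentation, minimax regret, boundary estimation, adaptation to smoothness, smart meter.

## 1. Introduction

### 1.1. Overview and Practical Motivations

A utility with smart meters can charge each household its own price every hour. The best price depends on the weather, which all households share, on the dwelling, which does not change, and on events specific to one household and hour. Keskin, Li, and Sunar (2024) introduced a model of this problem. They call the three kinds of features *time-heterogeneous*, *user-heterogeneous*, and *fully heterogeneous*, and they let each kind be divided into unknown segments with different consumption behavior. Their central question is how fast a seller can learn to price in such a market, and how each form of heterogeneity affects the answer.

Their policy applies spectral clustering to the features and estimates consumption from an initial phase of random prices. They bound its average regret by order $1/\sqrt{N\wedge T}$, up to logarithmic factors. Their analysis identifies the true segments with the limit of spectral clustering, so the segments can be read off the feature distribution. We answer their question when the segments have to be discovered through pricing.

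### 1.2. Motivation for Learning Segments from Consumption

Suppose that households turn on air conditioning when temperature and humidity cross some curve, and that their price sensitivity changes there. Nothing makes the weather avoid this curve. Two markets with the same climate and different curves look identical to any method that clusters features alone.

Consumption at the current price may not help either, because the demand curves of two segments can cross at that price. The seller must then pay for information by perturbing prices. Locating a curved boundary takes many local measurements, so the main decision is where in the feature space to experiment.

### 1.3. Main Contributions

**1.3.1. The optimal cost of each form of heterogeneity.** Theorems 1 and 2 determine the minimax regret up to logarithmic factors. It is the familiar $1/\sqrt{NT}$ cost of learning price sensitivity plus one term for each type of boundary, as shown in Table 1. The segments may be non-convex, and their parameters need not be separated.

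**Table 1. Average regret due to unknown boundaries**

| Feature type | Optimal cost | At most $1/\sqrt{NT}$ when | Lower bound for two-phase policies |
|---|---|---|---|
| Time-heterogeneous | $T^{-\nu_1}$ | $N\le T^{2\nu_1-1}$ | $T^{-\nu_1/(1+\nu_1)}$ |
| User-heterogeneous | $N^{-\nu_2}T^{-1/2}$ | $\alpha_2\ge m_2$ | $N^{-\nu_2/2}T^{-1/2}$ |
| Fully heterogeneous | $(NT)^{-\nu_3}$ | $\alpha_3\ge m_3$ | $(NT)^{-\nu_3/(1+\nu_3)}$ |

**1.3.2. Adaptation to unknown smoothness.** Our policy attains the optimal rate simultaneously for all smoothness levels in a given range. A seller that overestimates smoothness experiments too little. We show that the resulting errors are either detected or no more costly than the optimal rate for the true smoothness.

**1.3.3. The limits of an initial experimentation phase.** Theorem 3 gives the last column of Table 1. It covers every policy that learns consumption only from an initial phase of random prices, whatever clustering method and phase length it uses.

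### 1.4. Related Literature

The closest work is Keskin et al. (2024), whose three feature types and product cluster structure we adopt. Miao et al. (2022) cluster a finite set of products by estimated demand, and their main bound assumes a gap between clusters. Other feature-based pricing models are parametric (Ban and Keskin 2021) or let demand vary continuously with the features (Chen and Gallego 2021, Bu et al. 2022). In den Boer and Keskin (2020), demand jumps as a function of price. We are not aware of earlier regret rates for pricing with nonparametric boundaries in feature space. Our lower bounds use the uninformative prices of Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). We isolate price sensitivity with random price shocks, as do Nambiar et al. (2019).

The exponent $\alpha/(\alpha+m)$ is the classical one for estimating a smooth set (Korostelev and Tsybakov 1993, Mammen and Tsybakov 1995). Sampling near a preliminary boundary estimate is an idea from active learning (Castro et al. 2005), and Locatelli et al. (2018) give an active classifier that adapts to boundary smoothness. In that literature, the learner chooses the feature points and only the final estimate matters. Our seller must serve whichever features arrive and pays for every experiment and every error.

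In regret problems, adaptation to the smoothness of the reward function is often impossible without conditions such as self-similarity (Locatelli and Carpentier 2018, Gur et al. 2022, Ye and Jiang 2024). We need no such condition for boundary smoothness. Choosing the simplest model that passes tests at all scales follows Davies and Kovac (2001). Foster et al. (2019) exploit the fact that testing a model can be cheaper than estimating it. The two arguments specific to this paper are explained after Proposition 1.

Section 2 states the model, §3 defines smooth segmentations, and §4 gives the policy. Section 5 presents the results, and §6 concludes. All proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Basic Model Elements

There are $N\ge1$ customers and $T\ge2$ periods. In period $t$, the seller observes $\mathbf X_{i,t}=(\mathbf X_{t,1},\mathbf X_{i,2},\mathbf X_{i,t,3})\in[0,1]^d$ for each customer $i$. The three blocks are the time-heterogeneous, user-heterogeneous, and fully heterogeneous features, which we call types $b=1,2,3$. The three families are independent, and each is i.i.d. with an unknown law $\mathbb P_b$. Features drawn in a period are independent of everything that happened earlier.

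The first $m_b+1$ coordinates of a type-$b$ feature determine its segment. They lie in $\mathcal Z_b=[0,1]^{m_b+1}$ and have a density with values in $[1/A,A]$. The distribution of the other coordinates is unrestricted. We identify a subset of $\mathcal Z_b$ with the set of type-$b$ features whose first coordinates lie in it.

A *segmentation* is a Borel map $\mathcal C_b:\mathcal Z_b\to\{1,\dots,\bar K\}$, and its nonempty level sets are its *segments*. The *cluster* of $\mathbf x$ is the triple $k=(\mathcal C_1(\mathbf x_1),\mathcal C_2(\mathbf x_2),\mathcal C_3(\mathbf x_3))$. At a price $p_{i,t}\in\mathcal P=[p_{\min},p_{\max}]$, where $0<p_{\min}<p_{\max}$, consumption is

$$D_{i,t}=a(\mathbf X_{i,t})+\beta(\mathbf X_{i,t})\,p_{i,t}+\varepsilon_{i,t},\qquad a(\mathbf x)=\gamma_k+\boldsymbol\theta_k^{\mathsf T}\mathbf x,\quad \beta(\mathbf x)=\beta_k. \tag{1}$$

This is the model of Keskin et al. (2024) with the identity link, which is the link used in their case study. We call $a$ the *baseline* and $\beta$ the *slope*.

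We assume that $\beta_k\in[-A,-1/A]$, that $|\gamma_k|+\|\boldsymbol\theta_k\|_1\le A$, and that $\boldsymbol\theta_k$ has at most $\bar s$ nonzero entries, where $A\ge2+2p_{\max}$. The revenue-maximizing price $p^*(\mathbf x)=-a(\mathbf x)/(2\beta(\mathbf x))$ lies in $\mathcal P$.

Order the shocks by period and then by customer. Given all earlier shocks and all features, prices, and randomization up to period $t$, the conditional expectation of $e^{u\varepsilon_{i,t}}$ is at most $e^{\sigma^2u^2/2}$ for every real $u$, where $\sigma>0$.

### 2.2. Admissible Policies and Performance Metric

An admissible policy $\pi$ chooses the $N$ prices of period $t$, possibly at random, using the current features and all observations from earlier periods. Charging $p$ instead of $p^*$ loses expected revenue $|\beta|(p-p^*)^2$. The *average regret* is therefore

$$\Delta^\pi(N,T)=\frac1{NT}\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N|\beta(\mathbf X_{i,t})|\,\big(p_{i,t}-p^*(\mathbf X_{i,t})\big)^2 .$$

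## 3. Preliminaries on Smooth Segmentations

Fix $1\le\underline\alpha\le\bar\alpha$, $L\ge1$, and $r\in(0,1/4]$. Distances are in the sup-norm, cubes are axis-parallel, and polynomials have degree at most $\bar\alpha$. We omit the type $b$ when it is fixed.

For $\alpha\in[\underline\alpha,\bar\alpha]$, let $\Sigma(\alpha)$ be the set of $L$-Lipschitz functions $\phi:[0,1]^m\to[0,1]$ that are within $Lh^\alpha$ of a polynomial on every cube of side $h$. This class contains an $\alpha$-Hölder ball and shrinks as $\alpha$ grows. A *box* is a subset of $\mathcal Z$ that is an invertible affine image of $[0,1]^m\times[0,1]$. We use the corresponding coordinates $(y,z)$ on it.

**DEFINITION 1.** A segmentation is *$\alpha$-layered* on a box if there are functions $0\equiv\phi_0<\phi_1<\dots<\phi_{j_0}\equiv1$ in $\Sigma(\alpha)$, with $\phi_j-\phi_{j-1}\ge r$, and a partition of the box into *layers* $\Lambda_j$ such that

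$$\{\phi_{j-1}(y)<z<\phi_j(y)\}\subset\Lambda_j\subset\{\phi_{j-1}(y)\le z\le\phi_j(y)\}.$$

Each layer must lie in one segment, and consecutive layers in different segments. The functions $\phi_1,\dots,\phi_{j_0-1}$ are the *thresholds*.

For each type, the seller knows a family of nonempty classes of segmentations $\mathfrak S_b(\alpha)$ that shrink as $\alpha$ grows.

**ASSUMPTION 1.** For each type, there is a finite list of boxes with the following property. For all $\mathcal C\in\mathfrak S(\alpha)$, $\mathcal C'\in\mathfrak S(\alpha')$, and $x\in\mathcal Z$, some listed box contains every point of $\mathcal Z$ within distance $r$ of $x$, and on this box $\mathcal C$ is $\alpha$-layered and $\mathcal C'$ is $\alpha'$-layered.

We call a listed box *common* to two segmentations if both are layered on it in this way. The next assumption is used only for lower bounds.

**ASSUMPTION 2.** For each type, $\mathfrak S(\bar\alpha)$ contains a segmentation with one segment. There are also a box $V$, a labeling of $\mathcal Z\setminus V$ by 1 and 2, and $c_0>0$ with the following property. If $\psi$ is smooth, has compact support in $(0,1)^m$, and has $\alpha$-Hölder norm at most $c_0$, then labeling $\{z<1/2+\psi(y)\}$ by 1 and the rest of $V$ by 2 gives a member of $\mathfrak S(\alpha)$.

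**EXAMPLE 1 (THRESHOLDS).** Both assumptions hold when $\mathfrak S(\alpha)$ consists of all segmentations that are $\alpha$-layered on $\mathcal Z$ itself and $\bar K\ge2$.

**EXAMPLE 2 (CLOSED SURFACES).** Let $\underline\alpha>1$. Take the segments to be the components of the complement of a compact hypersurface, such as a union of concentric circles. Require that it stay $r_0$ away from the faces of $\mathcal Z$ and be a uniformly $C^\alpha$ graph within distance $r_0$ of each of its points.

Near any point $x$, two such hypersurfaces are nearly flat or absent, so some direction is transversal to both. Take a thin box around $x$ along this direction, with ends that avoid the two crossings. Both segmentations are layered on it by the implicit function theorem. Rounding $x$ and the direction gives a finite list, so Assumption 1 holds for suitable $L$ and $r$. Assumption 2 holds whenever the bounds leave room for a surface with a flat patch.

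The *boundary* $\partial\mathcal C$ is the set of points in the closure of two different segments. The distance to an empty boundary is defined to be 1. A *slab* is a set $\{y\in Q,\ P(y)\le z\le P'(y)\}$ in a listed box, where $Q$ is a cube and $P,P'$ are polynomials. A single point counts as a slab. Slabs form a class of bounded VC dimension.

We also need finite descriptions of segmentations. For dyadic $h$, a *sketch of order* $q=h^{-m}$ selects listed boxes that cover $\mathcal Z$. In each box, it specifies at most $1/r$ polynomials on each dyadic cube of side $h$. Their coefficients, after rescaling the cube to unit size, are multiples of $1/(NT)$ bounded by a suitable constant. The sketch labels a point according to the first selected box containing it and the number of polynomials below it. Approximating each threshold on each cube gives the following.

**FACT 1.** *For a constant $C$, there are at most $(dNT)^{Cq}$ sketches of order $q$. Every member of $\mathfrak S(\alpha)$ agrees with some sketch of order $h^{-m}$ outside a set of volume $C(h^\alpha+1/(NT))$.*

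For $\boldsymbol\alpha=(\alpha_1,\alpha_2,\alpha_3)$, let $\mathcal I(\boldsymbol\alpha)$ be the set of instances of §2 with $\mathcal C_b\in\mathfrak S_b(\alpha_b)$ for each $b$. With $\nu_b=\alpha_b/(\alpha_b+m_b)$, define

$$\Psi_{\boldsymbol\alpha}(N,T)=(NT)^{-1/2}+T^{-\nu_1}+N^{-\nu_2}T^{-1/2}+(NT)^{-\nu_3}. \tag{2}$$

Constants may depend on $m_b,\underline\alpha,\bar\alpha,L,r,c_0,\bar K,\bar s,A,\sigma,\mathcal P$, and the boxes. They never depend on $N$, $T$, $d$, $\boldsymbol\alpha$, or the instance.

## 4. Boundary-Focused Clustering and Pricing Policy

Let $\lambda=C_0\log(dNT)$ for a sufficiently large constant $C_0$, and let $\delta_0=(p_{\max}-p_{\min})/2$. A *slope model* $f$ consists of three segmentations and a slope in $[-A,-1/A]$ for each cluster. We also view it as a function of the features. Let $\mathcal F(\boldsymbol\alpha)$ be the set of slope models whose segmentations lie in the classes $\mathfrak S_b(\alpha_b)$.

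Take a grid in $[\underline\alpha,\bar\alpha]$ that starts at $\underline\alpha$ and has mesh $1/\log(dNT)$. List the triples of grid points in increasing order of $\Psi_{\boldsymbol\alpha}(N,T)$.

Every price will contain a perturbation $\xi_{i,t}\delta_{i,t}$, where $\xi_{i,t}$ is an independent random sign. Then $Z_{i,t}=\xi_{i,t}D_{i,t}/\delta_{i,t}$ is an unbiased measurement of $\beta(\mathbf X_{i,t})$. In period $t$, the policy $\hat\pi$ proceeds as follows.

**Step 1: Selection of the smoothest consistent slope model.** For an interval of periods $W$ and a product of slabs $S=S_1\times S_2\times S_3$, let $I=I(W,S)=\{(i,s):s\in W,\ \mathbf X_{i,s}\in S\}$. A slope model $f$ is *consistent* if

$$\Big|\sum_{(i,s)\in I}\big(Z_{i,s}-f(\mathbf X_{i,s})\big)\Big|\le\frac{\sqrt{\lambda|I|}}{\min_{(i,s)\in I}\delta_{i,s}} \tag{3}$$

for all $W\subset\{1,\dots,t-1\}$ and all $S$ with $I\ne\varnothing$. Let $\hat{\boldsymbol\alpha}_t$ be the first listed triple whose class contains a consistent model, and let $\hat f_t$ be such a model. If there is none, use the last triple and any of its models. Let $\ell_t$ be the number of periods $s\le t$ with $\hat{\boldsymbol\alpha}_s=\hat{\boldsymbol\alpha}_t$.

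**Step 2: Estimation of the baseline.** A candidate baseline $g$ has the form of $a$ in (1), with coefficients that are multiples of $1/(NT)$ and obey the same norm and sparsity bounds. Its type-1 and type-3 labels come from sketches of orders $q_1$ and $q_3$. Its type-2 labels are assigned to the $N$ customers arbitrarily. With $\mathrm{pen}(g)=Nq_1+q_3$, let $\hat a_t$ minimize

$$\sum_{s<t}\sum_{i=1}^N\big(D_{i,s}-\hat f_s(\mathbf X_{i,s})p_{i,s}-g(\mathbf X_{i,s})\big)^2+\lambda\,\mathrm{pen}(g).$$

**Step 3: Choice of perturbation sizes.** Let $\hat{\mathcal C}_{b,t}$ be the segmentations of $\hat f_t$, and let $\hat\nu_b$ be the exponents of $\hat{\boldsymbol\alpha}_t$. With $(n_1,n_2,n_3)=(\ell_t,N,N\ell_t)$, set $\delta_{i,t}=\delta_t(\mathbf X_{i,t})$, where

$$\delta_t(\mathbf x)=\delta_0\max_{b}\Big[N\ell_t\Big(\mathrm{dist}(\mathbf x_b,\partial\hat{\mathcal C}_{b,t})^{1/\hat\nu_b}\vee\frac1{n_b}\Big)\Big]^{-1/4}. \tag{4}$$

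This quantity lies between $\delta_0(N\ell_t)^{-1/4}$ and $\delta_0$.

**Step 4: Pricing.** Let $\bar p_{i,t}$ be the projection of $-\hat a_t(\mathbf X_{i,t})/(2\hat f_t(\mathbf X_{i,t}))$ onto $[p_{\min}+\delta_{i,t},\,p_{\max}-\delta_{i,t}]$. Charge $p_{i,t}=\bar p_{i,t}+\xi_{i,t}\delta_{i,t}$.

If $N<\lambda^2$, the policy instead runs a separate copy of these steps for each customer, with the same $\lambda$ and a single type-2 segment.

**REMARK 1.** To make Step 1 measurable, search a fixed countable $L^1$-dense subset of each $\mathcal F(\boldsymbol\alpha)$ and take its first consistent member. The true slope passes (3) with slack on the event used in the proof. Almost surely, it is approximated arbitrarily well at all observed features by members of this subset, so the restriction is harmless.

## 5. Theoretical Analysis

Assumption 1 is in force throughout. Let $\mu_1=\mathbb P_1$ and $\mu_3=\mathbb P_3$, and let $\mu_2$ be the empirical distribution of the $N$ user-heterogeneous features. Write $\|\cdot\|$ for the $L^2$ norm under $\mu=\mu_1\otimes\mu_2\otimes\mu_3$.

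### 5.1. Analysis of the Policy

The two propositions below concern $\hat\pi$ with $N\ge\lambda^2$ on an instance in $\mathcal I(\boldsymbol\alpha)$.

**PROPOSITION 1 (EXPERIMENTATION COST AND SLOPE ERROR).** *There is a constant $K_1$ such that, with probability at least $1-1/(NT)$, every period $t$ satisfies $\Psi_{\hat{\boldsymbol\alpha}_t}(N,T)\le3\Psi_{\boldsymbol\alpha}(N,T)$ and*

$$\|\delta_t\|^2+\|\hat f_t-\beta\|^2\le K_1\lambda^9\big[\Psi_{\boldsymbol\alpha}(N,\ell_t)+\Psi_{\hat{\boldsymbol\alpha}_t}(N,\ell_t)\big].$$

The proof must overcome two obstacles. First, past experiments were placed around past fitted boundaries, whereas we need evidence about the current ones. We show by induction over scales that the past fits were already close to every current boundary across which the slope changes enough to matter. This argument never refers to the true model, so it remains valid when the smoothness guess is wrong.

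Second, an optimistic guess makes the experiments too small to locate a rough boundary. The following calculation shows why this is harmless. Consider a slab beside the fitted boundary that holds $k$ observations, so that (4) gives perturbations of size about $k^{-1/4}$. Suppose that a fraction $\varrho$ of the slab is misclassified, in pieces of $k'$ observations each, and that the slope changes by $G$ across the boundary. All these errors have the same sign. Up to logarithmic factors, the tests on the whole slab and on a single piece give

$$\varrho G\lesssim k^{-1/4}\qquad\text{and}\qquad G\lesssim k^{1/4}/\sqrt{k'} .$$

The loss per observation is their product, $\varrho G^2\lesssim1/\sqrt{k'}$. The number $k$, which reflects the seller's guess, cancels.

**PROPOSITION 2 (BASELINE ERROR).** *There is a constant $K_2$ such that, for $1\le u<T$,*

$$\mathbb E\|\hat a_{u+1}-a\|^2\le K_2\Big[\lambda u^{-\nu_1}+\lambda(Nu)^{-\nu_3}+\frac1u\sum_{s\le u}\mathbb E\|\hat f_s-\beta\|^2\Big].$$

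The baseline therefore needs no experiments of its own. Together, the propositions yield the main result.

**THEOREM 1 (ADAPTIVE UPPER BOUND ON REGRET).** *There is a constant $K_3$ such that, for all $N\ge1$, $T\ge2$, and $\boldsymbol\alpha\in[\underline\alpha,\bar\alpha]^3$,*

$$\sup_{\mathcal I(\boldsymbol\alpha)}\Delta^{\hat\pi}(N,T)\le K_3\log^{16}(dNT)\,\Psi_{\boldsymbol\alpha}(N,T).$$

The policy does not use $\boldsymbol\alpha$, and the ambient dimension $d$ enters only through the logarithm. We have not optimized the power of the logarithm.

### 5.2. Lower Bounds

**THEOREM 2 (LOWER BOUND ON REGRET).** *Under Assumption 2, there is a constant $K_4>0$ such that, for all $N$, $T$, $\boldsymbol\alpha$, and every admissible policy $\pi$,*

$$\sup_{\mathcal I(\boldsymbol\alpha)}\Delta^{\pi}(N,T)\ge K_4\,\Psi_{\boldsymbol\alpha}(N,T).$$

*This holds even if $\pi$ knows $\boldsymbol\alpha$, the features are uniform, and the shocks are Gaussian.*

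The terms $T^{-\nu_1}$ and $(NT)^{-\nu_3}$ are the error rates for learning a smooth set from $T$ and $NT$ correctly labeled points. For these two types, inferring the labels from costly and noisy experiments adds only the parametric term and logarithmic factors.

User-heterogeneous features behave differently because customers return. A fraction of about $N^{-\nu_2}$ of the customers is too close to a boundary to be classified using their neighbors. Each of them must be learned individually, at average cost $T^{-1/2}$.

Call a policy *two-phase* if, for some deterministic $M\in\{1,\dots,T\}$, it charges independent uniform prices in the first $M$ periods and ignores all consumption observed afterward. It may use the features of all periods in any way. The policy of Keskin et al. (2024) has this form.

**THEOREM 3 (LOWER BOUND FOR TWO-PHASE POLICIES).** *Under Assumption 2, there is a constant $K_5>0$ such that every two-phase policy $\pi$ satisfies*

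$$\sup_{\mathcal I(\boldsymbol\alpha)}\Delta^{\pi}(N,T)\ge K_5\Big[T^{-\nu_1/(1+\nu_1)}+N^{-\nu_2/2}T^{-1/2}+(NT)^{-\nu_3/(1+\nu_3)}\Big].$$

For example, suppose that $N=T$ and that all boundaries are twice differentiable curves in the plane, so $\nu_b=2/3$. Our policy has average regret $T^{-2/3}$ up to logarithmic factors. No two-phase policy improves on order $T^{-2/5}$.

## 6. Concluding Remarks

When segments must be learned from consumption, each form of feature heterogeneity adds its own term to the optimal regret. One rule attains all the terms: perturb each price by the inverse fourth root of the amount of data that can be pooled with it without crossing a fitted boundary. The seller can safely begin by assuming that the boundaries are very smooth.

The results have limits. They concern linear demand, known segmentation coordinates, and known regularity constants such as $L$ and $r$. We do not determine the optimal dependence on $\bar K$ or $\bar s$. Steps 1 and 2 search over large model classes, and we make no claim of computational efficiency. Efficient implementations and general link functions remain open.

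## Appendix A: Proof of Proposition 1

The positive constants $c$ and $C$ may change from line to line but do not depend on $C_0$. We may therefore take $\lambda$ larger than any of them. We write $x\asymp y$ for $cy\le x\le Cy$.

### A.1. Sampling Events

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1) in the following form. Take $k$ i.i.d. draws from a law $\mathbb Q$ and a class of VC dimension $v\ge1$. With probability at least $1-e^{-x}$, the number $\#S$ of draws in each set $S$ of the class satisfies

$$|\#S-k\mathbb Q(S)|\le k\mathbb Q(S)/4+C(v\log(2k)+x).$$

We claim that the following hold together with probability at least $1-1/(NT)$.

- **(E1)** Every type-2 slab satisfies $|\mu_2(S_2)-\mathbb P_2(S_2)|\le\mathbb P_2(S_2)/4+\lambda/N$.
- **(E2)** If $|W|\mu_1(S_1)\ge\lambda$ and $N|W|\mu(S)\ge\lambda$, then $|I(W,S)|$ is within a factor 4 of $N|W|\mu(S)$.
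- **(E3)** The true slope satisfies every test (3) with half the right-hand side.

Statement (E1) is immediate from the inequality. For (E2), first apply it to the type-1 features in each interval $W$. Then condition on the features of types 1 and 2. By Sauer's lemma, the choices of $(W,S_1,S_2)$ select at most $(dNT)^C$ distinct sets of pairs $(i,s)$. Apply the inequality to the type-3 features in each of these sets.

For (E3), condition on all features. The shocks remain conditionally sub-Gaussian, because future features are independent of the past. There are at most $(dNT)^C$ index sets $I$, and

$$Z_{i,s}-\beta(\mathbf X_{i,s})=\frac{\xi_{i,s}\big(a(\mathbf X_{i,s})+\beta(\mathbf X_{i,s})\bar p_{i,s}\big)}{\delta_{i,s}}+\frac{\xi_{i,s}\varepsilon_{i,s}}{\delta_{i,s}}.$$

Fix a dyadic number $\delta'$ and multiply by the predictable indicator $\mathbb I\{\delta_{i,s}\ge\delta'\}$. Each of the two terms becomes a sub-Gaussian martingale difference with variance proxy $C/\delta'^2$. Apply Azuma's inequality with a union bound over $I$ and the $O(\log(NT))$ relevant values of $\delta'$. Taking $\delta'\le\min_I\delta_{i,s}<2\delta'$ gives (E3).

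The rest of this appendix is deterministic on this event. Round $\boldsymbol\alpha$ down to the grid. This multiplies $\Psi_{\boldsymbol\alpha}(N,T)$ by at most $e$, and by (E3) the rounded class always contains a consistent model. Hence $\Psi_{\hat{\boldsymbol\alpha}_t}(N,T)\le3\Psi_{\boldsymbol\alpha}(N,T)$. The set of consistent models shrinks with time, so $\hat{\boldsymbol\alpha}_t$ only moves forward in the list.

### A.2. Geometry of Two Thresholds

For $\eta\in(0,1]$, let $h$ be the largest power of $1/2$ with $Lh^\alpha\le\eta/32$ and $Lh\le r/16$. Call the dyadic cubes of side $h$ the *$(\eta,\alpha)$-cubes*. With $\nu=\alpha/(\alpha+m)$, their number is $\asymp\eta^{1-1/\nu}$, and a slab of height $\asymp\eta$ over one of them has volume $\asymp\eta^{1/\nu}$. On each cube, a member of $\Sigma(\alpha)$ oscillates by at most $r/16$ and is within $\eta/32$ of a polynomial.

Let $\phi$ and $\phi'$ be thresholds of two segmentations on a common box. We use three terms.

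- The *offset* of $(y,z)$ is $|z-\phi(y)|$.
- The thresholds are *close at $y$* if $|\phi(y)-\phi'(y)|<r/4$.
- A point is *disputed* if it lies in the layer just above one threshold and in the layer just below the other.

If an $(\eta,\alpha)$-cube $Q$ contains a point where the thresholds are close, then $|\phi-\phi'|<3r/8$ on $Q$. Therefore

$$\text{over } Q,\text{ each point of offset at most } r/2 \text{ lies in layers adjacent to } \phi \text{ and to } \phi'. \tag{A.1}$$

**LEMMA 1.** *Let $\phi,\phi'\in\Sigma(\alpha)$ and $\eta\le r/8$. Suppose that $\eta\le|\phi-\phi'|<r/4$ at some point of an $(\eta,\alpha)$-cube $Q$. Then over the interior of $Q$ there is a slab of disputed points with volume at least $c\eta^{1/\nu}$. It lies on one side of $\phi$, and its offsets are in $[\eta/8,\eta]$.*

We call this slab a *witness*.

**Proof.** Let $P$ and $P'$ approximate $\phi$ and $\phi'$ within $\eta/32$ on $Q$, and put $R=P'-P$. Then $\sup_Q|R|\ge15\eta/16$. By Markov's inequality for polynomials, $R$ has Lipschitz constant at most $C\sup_Q|R|/h$ on $Q$. Hence $|R|\ge3\eta/4$, with constant sign, on some interior subcube $Q'$ of side $ch$.

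If the sign is positive, take $\{y\in Q',\ P+\eta/4\le z\le P+\eta/2\}$. This slab lies strictly between $\phi$ and $\phi'$, so its points are disputed by (A.1). The other sign is symmetric. Q.E.D.

### A.3. The Cost of Experimentation

Fix $t$, and write $f=\hat f_t$, $\hat{\boldsymbol\alpha}=\hat{\boldsymbol\alpha}_t$, $\ell=\ell_t$, $n=N\ell$, and $(n_1,n_2,n_3)=(\ell,N,n)$. Since $\Psi_{\boldsymbol\alpha\wedge\hat{\boldsymbol\alpha}}\le\Psi_{\boldsymbol\alpha}+\Psi_{\hat{\boldsymbol\alpha}}$, we may replace $\boldsymbol\alpha$ by the coordinatewise minimum and assume that $\boldsymbol\alpha\le\hat{\boldsymbol\alpha}$. Put $\Psi=\Psi_{\boldsymbol\alpha}(N,\ell)$.

For $\nu\in\{\nu_b,\hat\nu_b\}$ and $\eta\in(0,1]$,

$$(\eta\vee n_b^{-\nu})\,\big[n(\eta^{1/\nu}\vee n_b^{-1})\big]^{-1/2}\le n^{-1/2}+n_b^{-\nu}\sqrt{n_b/n}\le\Psi. \tag{A.2}$$

Indeed, the left side is $n^{-1/2}$ times a power of $\eta\vee n_b^{-\nu}$, so it is largest at an endpoint.

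For every type-$b$ threshold of $f$,

$$\mu_b\{\text{offset}\le\eta\}\le C\lambda\,(\eta\vee n_b^{-\hat\nu_b}). \tag{A.3}$$

For $b\ne2$, this follows from the density bound. For $b=2$, we may assume that $N^{-\hat\nu_2}\le\eta\le1$. Cover the set by $C\eta^{1-1/\hat\nu_2}\le CN\eta$ slabs of total volume $C\eta$, and apply (E1).

By Assumption 1 and the Lipschitz bound, a point within distance $\eta<r$ of $\partial\hat{\mathcal C}_{b,t}$ has offset at most $C\eta$ from one of boundedly many thresholds. Split the distances in (4) into $[0,n_b^{-\hat\nu_b}]$ and at most $\lambda$ dyadic ranges above it. By (A.2) and (A.3), each range contributes at most $C\lambda\Psi$. Thus $\|\delta_t\|^2\le C\lambda^2\Psi$.

### A.4. Comparing Two Models That Pass the Tests

It remains to bound $\|f-\beta\|^2$. Since $\Psi\ge1/\ell$, we may assume that $\ell\ge\lambda^4$. Let $J=\lceil\log_2(NT)\rceil$. Take consecutive intervals $W_0,\dots,W_J$ of length $w=\lfloor\ell/(2\lambda)\rfloor$ that end at period $t-1$. Each period $s$ in these intervals has $\hat{\boldsymbol\alpha}_s=\hat{\boldsymbol\alpha}$ and $\ell/2\le\ell_s\le\ell$.

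Let $W$ be one of the intervals, and let $f'$ be a slope model that passes all tests with this $W$. Suppose that, in a common box, a layer of $f$ and a layer of $f'$ overlap in length at least $r/4$ above some $y$. By the Lipschitz bound, their intersection contains a slab of volume at least $c$. We call this slab a *core*. Every core has $\mu_b$-mass at least $c$. For $b=2$, this uses (E1) and $N\ge\lambda^2$.

Call a slab $S_b$ *populated* if $\mu_b(S_b)\ge\lambda^3/n_b$ when $b\ne2$, or if $\mu_2(S_2)>0$ when $b=2$. Let $S=S_b\times S_{-b}$, where $S_b$ is populated and $S_{-b}$ is a product of cores of the other two types. Then (E2) applies to $I=I(W,S)$. Subtracting the tests (3) for the two models gives

$$|I|\asymp Nw\,\mu_b(S_b),\qquad\Big|\frac1{|I|}\sum_{I}(f-f')(\mathbf X_{i,s})\Big|\le\frac{C\lambda}{\sqrt{n\mu_b(S_b)}\;\min_I\delta_{i,s}}. \tag{A.4}$$

All perturbations in $W$ are at least $\delta_0n^{-1/4}$. Hence, if a cluster of $f$ and a cluster of $f'$ share a core in each type, their slopes differ by at most

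$$\tau=C\lambda n^{-1/4}. \tag{A.5}$$

Now fix two type-$b$ segments of $f$. Their *gap* $G$ is the largest absolute difference between their slopes, over all choices of segments of the other two types. Fix a maximizing choice.

Every segment of $f$ shares a core with some segment of $f'$, because a vertical interval of length $r$ overlaps some layer in length at least $r/2$. Let $S_{-b}$ be the product of such cores in the two maximizing segments. When the other features lie in $S_{-b}$, both models depend on $\mathbf x_b$ alone.

Suppose that a threshold $\phi$ between the two fixed segments is close somewhere to a threshold $\phi'$ of $f'$. The two upper layers then share a core, as do the two lower layers. By (A.5), on the product of $S_{-b}$ with the region in (A.1),

$$f-f' \text{ is within } \tau \text{ of } \pm G \text{ at disputed points, and within } \tau \text{ of } 0 \text{ elsewhere.} \tag{A.6}$$

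The sign depends only on the side of $\phi$.

### A.5. Past Experiments Follow the Current Boundaries

Keep the two segments fixed, and write $\nu=\nu_b$ and $\hat\nu=\hat\nu_b$. Define

$$\eta_j=2^{-j}r/8,\qquad\omega(\eta)=(n\eta^{1/\hat\nu})^{-1/4}.$$

Call the scale $\eta_j$ *resolved* if $n_b\eta_j^{1/\hat\nu}\ge\lambda^4$ and $G\ge\lambda^2\omega(\eta_j)$. The resolved scales form an initial part of the sequence, and $\eta_J$ is not resolved. Let $\eta_*$ be the first unresolved scale. If any scale is resolved, then $G\ge4\tau$.

**LEMMA 2.** *Let $\eta_j\ge\eta_*$, and let $\mathbf x_b$ have offset at most $4\eta_j$ from a threshold of $f$ between the two segments. Then $\mathrm{dist}(\mathbf x_b,\partial\hat{\mathcal C}_{b,s})\le2^{-j}$ for every $s\in W_j\cup\dots\cup W_J$. Consequently, in these periods,*

$$\delta_s(\mathbf x)\ge c\,\big[n(\eta_j^{1/\hat\nu}\vee n_b^{-1})\big]^{-1/4}. \tag{A.7}$$

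**Proof.** The distance bound implies (A.7) by (4), and it is trivial for $j=0$. Suppose that it holds for a resolved scale $\eta=\eta_j$. Take $s\in W_{j+1}\cup\dots\cup W_J$. The model $f'=\hat f_s$ lies in $\mathcal F(\hat{\boldsymbol\alpha})$ and passes the tests on $W_j$.

Let $x_0$ be any point in the closure of both segments. Choose a common box that contains a relative neighborhood of $x_0$. In this box, $x_0=(y_0,\phi(y_0))$ for a threshold $\phi$ between the two segments.

Some threshold $\phi'$ of $f'$ is close to $\phi$ at $y_0$. Otherwise, one layer of $f'$ would share cores with both layers adjacent to $\phi$, and (A.5) would give $G\le2\tau$.

Suppose that $|\phi(y_0)-\phi'(y_0)|\ge\eta$. Lemma 1 gives a witness of volume at least $c\eta^{1/\hat\nu}\ge c\lambda^4/n_b$. It is populated and has $\mu_b$-mass at least $c\eta^{1/\hat\nu}$, by (E1) when $b=2$. By the induction hypothesis, its perturbations during $W_j$ are at least $c\,\omega(\eta)$. Then (A.4) and (A.6) give $G/2\le C\lambda\omega(\eta)$, contrary to $G\ge\lambda^2\omega(\eta)$.

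Thus $|\phi(y_0)-\phi'(y_0)|<\eta_j$. The edges of a box have length at most 1, so every such $x_0$ is within distance $\eta_j$ of $\partial\hat{\mathcal C}_{b,s}$. A point of offset at most $4\eta_{j+1}$ is therefore within $4\eta_{j+1}+\eta_j\le2^{-(j+1)}$ of this boundary. Q.E.D.

### A.6. The Slope Error

From now on, $f'=\beta$ and $W=W_J$. By (E3), §A.4 applies. For a common box and a pair of thresholds $(\phi,\phi')$, let $H$ be the set of disputed points $(y,z)$ such that the thresholds are close at $y$. Let $G$ be the gap between the segments adjacent to $\phi$. We claim that

$$\|f-\beta\|^2\le C\tau^2+C\sum G^2\mu_b(H), \tag{A.8}$$

where the sum runs over the boundedly many types, boxes, and pairs.

Fix $\mathbf x$ and a type $b$, and take a common box containing $\mathbf x_b=(y,z)$. If the two layers containing this point overlap in length at least $r/4$ above $y$, they share a core. Otherwise, since both have height at least $r$, the top of one is less than $r/4$ above the bottom of the other. These two ends are thresholds, and $\mathbf x_b$ belongs to their set $H$. In that case, the layer of $f$ on the other side of $\phi$ shares a core with the layer of $f'$ that contains $\mathbf x_b$.

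Switch the segment of $f$ in each type where the second case occurs. This changes the slope by at most the sum of the corresponding gaps, and by (A.5) the result is within $\tau$ of $\beta(\mathbf x)$. This proves (A.8).

Since $\tau^2\le C\lambda^2\Psi$, it suffices to bound one term $G^2\mu_b(H)$. For each resolved scale $\eta$, let $H_\eta$ be the part of $H$ with offsets in $[\eta,2\eta)$. Let $H_*$ be the part with offsets below $2\eta_*$. These sets cover $H$, because $2\eta_0=r/4$.

If $b\ne2$, the sets $H_\eta$ with $n_b\eta^{1/\nu}<\lambda^4$ have total mass at most $C\lambda^4n_b^{-\nu}\le C\lambda^4\Psi$. Consider any other resolved scale $\eta$ with $\mu_b(H_\eta)>0$. By Lemma 2, perturbations during $W_J$ are at least $c\,\omega(\eta)$ at offsets up to $4\eta$.

*The test on a single piece.* The thresholds differ by at least $\eta$ above or below any point of $H_\eta$. If $n_b\eta^{1/\nu}\ge\lambda^4$, let $S_b$ be a witness from Lemma 1 at smoothness $\alpha_b$. Otherwise $b=2$, and we let $S_b$ be the feature of one customer in $H_\eta$. In both cases, $S_b$ is populated, consists of disputed points, and has mass at least $c\lambda^{-4}(\eta^{1/\nu}\vee n_b^{-1})$. By (A.4) and (A.6),

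$$G\le\frac{C\lambda^3}{\omega(\eta)\,\big[n(\eta^{1/\nu}\vee n_b^{-1})\big]^{1/2}}. \tag{A.9}$$

*The tests on whole slabs.* Consider each $(\eta,\hat\alpha_b)$-cube that contains a point where the thresholds are close. Let $P$ approximate $\phi$ within $\eta/32$ on it, and form over this cube the two slabs

$$\{P+\eta/16\le z\le P+3\eta\},\qquad\{P-3\eta\le z\le P-\eta/16\}.$$

Each lies on one side of $\phi$, has offsets at most $4\eta\le r/2$, and is populated with mass $\asymp\eta^{1/\hat\nu}$. Together they contain all points over the cube with offsets in $[\eta/8,2\eta]$.

We count only observations in $W_J$ whose other features lie in $S_{-b}$. If a fraction $\varrho$ of those in one slab is disputed, then (A.4) and (A.6) give

$$\varrho G\le\tau+C\lambda\omega(\eta)\le C\lambda\omega(\eta).$$

All the slabs together hold at most $C\eta Nw$ observations. So they hold at most $C\lambda\omega(\eta)\eta Nw/G$ disputed observations.

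They also hold at least $cNw\,\mu_b(H_\eta)$ disputed observations. For $b=2$, each customer in $H_\eta$ supplies at least $cw$ by (A.4). For $b\ne2$, use the $(\eta,\alpha_b)$-cubes, which refine the cubes above. Over each of them, $H_\eta$ has mass at most $C\eta^{1/\nu}$. If $H_\eta$ has a point over such a cube, Lemma 1 gives a witness inside our slabs, and by (A.4) this witness holds at least $cNw\eta^{1/\nu}$ observations. Witnesses over different cubes are disjoint.

Comparing the two counts yields

$$G\,\mu_b(H_\eta)\le C\lambda\,\eta\,\omega(\eta). \tag{A.10}$$

In the product of (A.9) and (A.10), the factor $\omega(\eta)$ cancels. By (A.2), $G^2\mu_b(H_\eta)\le C\lambda^4\Psi$. There are at most $\lambda$ scales.

*The remaining set $H_*$.* By (A.3), $\mu_b(H_*)\le C\lambda(\eta_*\vee n_b^{-\hat\nu})$. If $n_b\eta_*^{1/\hat\nu}\ge\lambda^4$, then $G<\lambda^2\omega(\eta_*)$ because $\eta_*$ is unresolved. In this case, (A.2) gives $G^2\mu_b(H_*)\le C\lambda^5\Psi$.

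Otherwise, $\mu_b(H_*)\le C\lambda^5n_b^{-\hat\nu}$. For $b\ne2$, this is at most $C\lambda^5\Psi$, and $G\le A$. For $b=2$, either $H_*$ has zero mass or it contains a customer. By (A.7), that customer's perturbations during $W_J$ are at least $c\lambda^{-1}\ell^{-1/4}$. Applying (A.4) and (A.6) to this customer gives

$$G\le\tau+C\lambda^2\ell^{-1/4}\le C\lambda^2\ell^{-1/4}.$$

Hence $G^2\mu_2(H_*)\le C\lambda^9N^{-\hat\nu}\ell^{-1/2}\le C\lambda^9\Psi$. Substituting these bounds into (A.8) completes the proof. Q.E.D.

## Appendix B: Proofs of Proposition 2 and Theorem 1

**Proof of Proposition 2.** We use complexity regularization (Barron 1991), with an extra step for the features shared within a period. Condition on the type-2 features. Let $\langle\cdot,\cdot\rangle_u$ and $\|\cdot\|_u$ denote the unnormalized inner product and norm over the $Nu$ observations in periods $1,\dots,u$. For a candidate $g$, put

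$$e_g=g-a,\qquad F_g(\mathbf x_1)=\int e_g^2\,d\mu_2\,d\mu_3 .$$

By Fact 1, at most $(dNT)^{Cx}$ candidates have penalty at most $x$. We claim that, with probability at least $1-1/(NT)$, every candidate satisfies

$$2|\langle e_g,\varepsilon\rangle_u|\le\tfrac14\|e_g\|_u^2+\tfrac12\lambda\,\mathrm{pen}(g), \tag{B.1}$$

$$N\sum_{s\le u}F_g(\mathbf X_{s,1})\le2\|e_g\|_u^2+\lambda\,\mathrm{pen}(g), \tag{B.2}$$

$$u\|e_g\|^2\le2\sum_{s\le u}F_g(\mathbf X_{s,1})+\lambda q_1. \tag{B.3}$$

For (B.1), apply Markov's inequality to the supermartingale $\exp(\vartheta\langle e_g,\varepsilon\rangle_u-\vartheta^2\sigma^2\|e_g\|_u^2/2)$ with $\vartheta=\pm1/(4\sigma^2)$, and take a union bound.

For the other two, note that independent variables $U_j\in[0,B]$ satisfy $\sum\mathbb EU_j\le2\sum U_j+2Bx$ with probability at least $1-e^{-x}$. This follows from $\mathbb Ee^{-U_j/B}\le e^{-\mathbb EU_j/(2B)}$. Applying it to $e_g^2(\mathbf X_{i,s})$, conditionally on the type-1 features, and taking a union bound gives (B.2).

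For (B.3), consider a set on which the type-1 sketch and $\mathcal C_1$ are both constant. There, $F_g$ is a quadratic polynomial in boundedly many coordinates, with bounded coefficients. Hence the functions $F_g$ with a given $q_1$ have a $1/T$-net in sup-norm of size $(dNT)^{Cq_1}$, regardless of $q_3$ and the customer labels. Apply the same inequality to this net. This proves the claim.

Together, (B.2) and (B.3) give

$$Nu\|e_g\|^2\le4\|e_g\|_u^2+3\lambda\,\mathrm{pen}(g). \tag{B.4}$$

The response in Step 2 equals $a+\zeta+\varepsilon$, where $\zeta_{i,s}=(\beta-\hat f_s)(\mathbf X_{i,s})\,p_{i,s}$. Compare the objective at $\hat g=\hat a_{u+1}$ with its value at any candidate $g_0$. Using (B.1) and $2|\langle e,\zeta\rangle_u|\le\|e\|_u^2/4+4\|\zeta\|_u^2$, we obtain

$$\|e_{\hat g}\|_u^2+\lambda\,\mathrm{pen}(\hat g)\le3\|e_{g_0}\|_u^2+3\lambda\,\mathrm{pen}(g_0)+16\|\zeta\|_u^2. \tag{B.5}$$

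Choose $g_0$ with the true customer labels and the true coefficients rounded toward zero. Take its sketches from Fact 1, with sides $h_1\asymp u^{-1/(\alpha_1+m_1)}$ and $h_3\asymp(Nu)^{-1/(\alpha_3+m_3)}$. Then

$$\mathbb E\|e_{g_0}\|_u^2+\mathrm{pen}(g_0)\le CNu\big[u^{-\nu_1}+(Nu)^{-\nu_3}\big].$$

Also, $\mathbb E\|\zeta\|_u^2\le CN\sum_{s\le u}\mathbb E\|\hat f_s-\beta\|^2$. Combine (B.4) and (B.5) and take expectations. The exceptional event contributes at most $C/(NT)$. Q.E.D.

**Proof of Theorem 1.** Suppose first that $N\ge\lambda^2$. By Step 4,

$$|p_{i,t}-p^*|\le C|\hat a_t-a|+C|\hat f_t-\beta|+2\delta_t$$

at $\mathbf X_{i,t}$. The new features of period $t$ are independent of the functions on the right. Hence

$$T\Delta^{\hat\pi}(N,T)\le C\sum_{t=1}^T\mathbb E\big[\|\hat a_t-a\|^2+\|\hat f_t-\beta\|^2+\|\delta_t\|^2\big].$$

For every triple $\boldsymbol\alpha'$, the product $\ell\,\Psi_{\boldsymbol\alpha'}(N,\ell)$ is nondecreasing in $\ell$. Therefore $\sum_{\ell\le T}\Psi_{\boldsymbol\alpha'}(N,\ell)\le\lambda T\Psi_{\boldsymbol\alpha'}(N,T)$. The list has at most $C\lambda^3$ triples, so Proposition 1 gives

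$$\sum_{t=1}^T\mathbb E\big[\|\hat f_t-\beta\|^2+\|\delta_t\|^2\big]\le C\lambda^{13}\,T\,\Psi_{\boldsymbol\alpha}(N,T).$$

Summing Proposition 2 over $u$ costs one more factor $1+\log T\le\lambda$. The first period contributes a constant, and $T\Psi_{\boldsymbol\alpha}(N,T)\ge1$. Thus $\Delta^{\hat\pi}(N,T)\le C\lambda^{14}\Psi_{\boldsymbol\alpha}(N,T)$.

The condition $N\ge\lambda^2$ was used only to give type-2 cores constant mass. In a single-customer copy, there are no type-2 thresholds, and the customer's own feature serves as a type-2 core of mass 1. The same proof applies to each copy. For $N<\lambda^2$, we have $\Psi_{\boldsymbol\alpha}(1,T)\le\lambda^2\Psi_{\boldsymbol\alpha}(N,T)$, and the theorem follows. Q.E.D.

## Appendix C: Proofs of Results in §5.2

Both proofs use uniform features, independent $\mathcal N(0,\sigma^2)$ shocks, and $\boldsymbol\theta_k=\mathbf 0$. Let $p_0$ be the midpoint of $\mathcal P$. For $0<G\le G_0$, define two demand curves

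$$\mathcal D_0(p)=2p_0-p,\qquad\mathcal D_1(p)=\mathcal D_0(p)+G(p-p_0).$$

Their optimal prices are $p_0$ and $p_1=p_0+Gp_0/(2-2G)$. Both curves are admissible when $G_0\le1/2$ is a small enough constant.

Fix a type $b$ and an integer $n\ge1$, and give the other types one segment each. In the box of Assumption 2, divide $[0,1]^{m_b}$ into $q\asymp n^{1-\nu_b}$ cubes of side $h\asymp n^{-1/(\alpha_b+m_b)}$, with corners $y_j$. Put

$$\psi_j(y)=c\,h^{\alpha_b}\psi\big((y-y_j)/h\big),$$

where $\psi\ge0$ is a fixed nonzero smooth function with compact support in the open unit cube. For small $c$, every $\chi\in\{0,1\}^q$ gives an admissible threshold $1/2+\sum_j\chi_j\psi_j$. Assign $\mathcal D_1$ to label 1 and $\mathcal D_0$ to label 2.

The demand curve on $U_j=\{1/2\le z<1/2+\psi_j(y)\}$ is then $\mathcal D_{\chi_j}$, and the curves elsewhere do not depend on $\chi$. The sets $U_j$ are disjoint and have a common volume between $c/n$ and $1/(2n)$. Among $n$ independent type-$b$ features, exactly one falls in $U_j$ with probability at least $c$, and none does with probability at least $1/2$.

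**Proof of Theorem 2.** Condition on all features. Let $\chi$ and $\chi'$ differ only in coordinate $j$, with $\chi_j=0$. Suppose that $k$ observations have their type-$b$ feature in $U_j$. For $x\in\{0,1\}$, let $R_x=\sum(p_{i,t}-p_x)^2$, summed over these observations. Their regret is at least $R_0/2$ under $\chi$ and at least $R_1/2$ under $\chi'$. Moreover, $R_0+R_1\ge2ckG^2$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the history is

$$\mathrm{KL}(\mathbb P_\chi\,\|\,\mathbb P_{\chi'})=G^2\,\mathbb E_\chi R_0/(2\sigma^2).$$

The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $E$. Either $\mathbb E_\chi R_0\ge G^{-2}$, or the divergence is at most $1/(2\sigma^2)$ and we apply this inequality with $E=\{R_0\ge ckG^2\}$. In both cases,

$$\mathbb E_\chi R_0+\mathbb E_{\chi'}R_1\ge c\min\{kG^2,\,G^{-2}\}. \tag{C.1}$$

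Averaging over uniform $\chi$ and over the features, and summing over $j$, turns such pairwise bounds into lower bounds on worst-case regret. We obtain the four terms of (2) as follows.

1. *Fully heterogeneous features.* Take $b=3$, $n=NT$, and $G=G_0$. With probability at least $c$, we have $k\ge1$. The total regret is at least $cq\ge cNT\,(NT)^{-\nu_3}$.

2. *User-heterogeneous features.* Take $b=2$, $n=N$, and $G=G_0T^{-1/4}$. With probability at least $c$, we have $k\ge T$. The total regret is at least $cq\sqrt T\ge cNT\,N^{-\nu_2}T^{-1/2}$.

3. *Time-heterogeneous features.* Take $b=1$, $n=T$, and $G=G_0$. With probability at least $c$, some period has its feature in $U_j$. The $N$ prices of the first such period have the same law under $\chi$ and $\chi'$, so the left side of (C.1) is at least $cN$. The total regret is at least $cNq\ge cNT\,T^{-\nu_1}$.

4. *A single cluster.* Compare the two markets in which all demand follows $\mathcal D_0$ or all demand follows $\mathcal D_1$. The proof of (C.1) applies with $k=NT$ and $G=G_0(NT)^{-1/4}$. The total regret is at least $c\sqrt{NT}$.

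The largest of the four bounds is at least a quarter of their sum. Q.E.D.

**Proof of Theorem 3.** On every instance, the uniform prices contribute at least $cM/T$ to average regret. If $M>T/2$, this proves the result, so assume that $M\le T/2$. We apply the pairwise comparison to the periods after $M$.

Take $G=G_0$, and either $b=1$ with $n=M$ or $b=3$ with $n=NM$. With probability at least $1/2$, no first-phase feature lies in $U_j$. On that event, given the features, all prices have the same law under $\chi$ and $\chi'$. Each later observation in $U_j$ then adds at least $c$ to the sum of the two expected regrets. The sets $U_j$ have total volume $\asymp n^{-\nu_b}$, so the worst-case average regret is at least $cn^{-\nu_b}$.

Next take $b=2$, $n=N$, and $G=G_0M^{-1/2}$. With probability at least $c$, exactly one customer lies in $U_j$. The divergence between the first-phase histories is then at most $CMG^2\le C$. Later prices use no other consumption data, so the same bound holds for the laws of all prices. By the Bretagnolle–Huber inequality, this customer's two expected regrets sum to at least $c(T-M)G^2$. The worst-case average regret is therefore at least $cN^{-\nu_2}/M$.

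We have shown that the worst-case average regret is at least

$$c\Big[\frac MT+M^{-\nu_1}+\frac{N^{-\nu_2}}{M}+(NM)^{-\nu_3}\Big].$$

Pairing the first term with each of the other three and minimizing over $M>0$ gives the three terms in the theorem. Q.E.D.
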